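# Exact local convergence theorems for stochastic approximation with nonconvergent adaptive gains

Claude

*Autonomous unpublished manuscript*

(law of the iterated logarithm/matrix gains/self-normalization)

**ABSTRACT** We study stochastic approximation in $\mathbb R^d$ with steps $1/n$ and bounded random gain matrices that are predictable up to square-summable terms. The gains need not converge or be invertible. The errors are independent and identically distributed with finite nonsingular covariance, and the regression function is differentiable at its root $\theta$. Let $Q_n$ solve the linearized covariance recursion along the observed gains. On the event that $x_n\to\theta$ and $n\|Q_n\|$ is bounded, we show that $\limsup\,(x_n-\theta)^TQ_n^{-1}(x_n-\theta)/(2\log\log n)=1$ almost surely. If the linearization error is small enough, boundedness can be relaxed to $n\|Q_n\|=o(\log\log n)$, and a planar example shows that this order is best possible. We also find the best constant and the critical string length in the local convergence theorem of Lai and Robbins.

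---

Let $\epsilon,\epsilon_1,\epsilon_2,\dots$ be independent random vectors in $\mathbb R^d$ with a common distribution, mean $0$, and positive definite covariance matrix $\Sigma$. They are adapted to a filtration $(\mathfrak F_n)_{n\ge0}$, and $\epsilon_n$ is independent of $\mathfrak F_{n-1}$. At the level $x_n$ one observes

$$y_n=M(x_n)+\epsilon_n,\tag*{[1]}$$

where $M:\mathbb R^d\to\mathbb R^d$ is a Borel function with $M(\theta)=0$ and, for some matrix $H$,

$$M(x)=H(x-\theta)+o(|x-\theta|)\quad\text{as }x\to\theta.\tag*{[2]}$$

The levels are generated from a starting value $x_1$ by

$$x_{n+1}=x_n-(G_n+D_n)y_n/n.\tag*{[3]}$$

The $d\times d$ matrices $G_n$ are predictable, that is, $\mathfrak F_{n-1}$-measurable. The $D_n$ are arbitrary random matrices, which allow the gain to depend on the current observation. We write $\ell_n=\log\log\max(n,16)$ and, for positive definite $P$, $|x|_P=(x^TP^{-1}x)^{1/2}$. Inequalities between symmetric matrices refer to their quadratic forms.

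Lai and Robbins (ref. 1) treated the case $d=1$, $H=\beta>0$, $\Sigma=\sigma^2$, with gains $1/b_n$, where $b_n$ is predictable or nearly so and is bounded away from $0$ and $\infty$. Under global conditions on $M$ that ensure $x_n\to\theta$, they proved that

$$x_n-\theta=O\big((\ell_n/n)^{1/2}\big)\quad\text{a.s. (almost surely) on }\{\limsup b_n<2\beta\}.\tag*{[4]}$$

They derived [4] from a theorem on strings. For $0<B<2\beta$ there are unspecified $C$ and $k$, depending on the sample point, such that for large $m$ and $n\ge m^k$,

$$\max_{m\le j\le n}b_j\le B\ \Rightarrow\ |x_n-\theta|\le C(\ell_n/n)^{1/2}.\tag*{[5]}$$

Exact laws of the iterated logarithm are known when the linearized scheme has asymptotically constant coefficients, both for $d=1$ (refs. 2, 3) and for $d>1$ (refs. 4–6). The limit theory of adaptive schemes in refs. 7–10 likewise rests on convergence of the gains. More recent work gives a central limit theorem for averaged iterates with slowly varying gains (ref. 11), and time-uniform upper bounds for nonrandom (ref. 12) and data-dependent (ref. 13) steps. We know of no exact law for matrix gains that keep fluctuating in response to the data.

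Such a law needs a random norming. Put $A_n=I-G_nH/n$ and

$$Q_1=I,\qquad Q_{n+1}=A_nQ_nA_n^T+n^{-2}G_n\Sigma G_n^T.\tag*{[6]}$$

For nonrandom gains, [6] is the covariance recursion of the linearized scheme. For adaptive gains, $Q_n$ need not be the covariance of $x_n$, even conditionally on the gains. With the convention $0/0=0$, define

$$q_n=\max_{j\le n+1}j\|Q_j\|,\qquad \rho_n=\frac{|M(x_n)-H(x_n-\theta)|}{|x_n-\theta|},\tag*{[7]}$$

$$\Omega_1=\Big\{x_n\to\theta,\ \ \sup\|G_n\|<\infty,\ \ \sum\|D_n\|^2<\infty\Big\}.\tag*{[8]}$$

The schemes of ref. 1 can be written in the form [3] with $\Omega_1$ of probability 1. This includes those satisfying Condition C of that paper, since by its lemma 2 the $b_n$ then differ from a predictable sequence by square-summable terms. The following theorem therefore sharpens both [4] and [5].

**THEOREM 1.** *Let $d=1$, $H=\beta>0$, $\Sigma=\sigma^2$, and $G_n+D_n=1/b_n$ with $b_n>0$. Almost every point of $\Omega_1$ has the following properties.*

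*(i) If there are $\lambda>0$ and $C$ such that*

$$\sum_{j=m}^n\frac1j\Big(\frac\beta{b_j}-\frac12\Big)\ge\lambda\log\frac nm-C\quad\text{for all }n\ge m\ge1,\tag*{[9]}$$

*then $Q_n=O(1/n)$ and*

$$\limsup\,|x_n-\theta|/(2Q_n\ell_n)^{1/2}=1.\tag*{[10]}$$

*(ii) For all $0<B'\le B<2\beta$, $\delta>0$, and $k>2\beta/(2\beta-B)$, there is an $m_0$ such that whenever $m\ge m_0$, $n\ge m^k$, and $B'\le b_j\le B$ for $m\le j<n$,*

$$|x_n-\theta|\le(1+\delta)\Big(\frac{2\ell_n}n\Big)^{1/2}\max_{b\in\{B',B\}}\frac{\sigma}{\sqrt{b(2\beta-b)}}.\tag*{[11]}$$

Condition [9] holds if $\limsup b_n<2\beta$. It also holds, for instance, if $b_n$ alternates between $\beta$ and any positive number, however large. The constant in [11] is attained by a constant gain (ref. 2), and we shall see that no exponent $k<2\beta/(2\beta-B)$ suffices.

Theorem 1 will be deduced from our main result, which holds in every dimension.

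**THEOREM 2.** *Assume [1]–[3]. For all $\delta,K>0$ there is a constant $C=C(\delta,K,H,\Sigma)$ such that a.s. on $\Omega_1\cap\{\sup\|G_n\|\le K,\ q_n\rho_n\to0\}$,*

$$|x_n-\theta|_{Q_n}^2\le(2+\delta)\ell_n+Cq_n\quad\text{for all large }n.\tag*{[12]}$$

*Furthermore, a.s. on $\Omega_1\cap\{q_n=o(\ell_n),\ q_n\rho_n\to0\}$,*

$$\limsup\frac{(x_n-\theta)^TQ_n^{-1}(x_n-\theta)}{2\log\log n}=1.\tag*{[13]}$$

On $\Omega_1$ the condition $q_n\rho_n\to0$ is automatic if $q_n$ is bounded or if $M(x)=H(x-\theta)$. Theorem 3 below shows that the term $Cq_n$ is needed in [12], and that $o(\ell_n)$ cannot be replaced by any positive multiple of $\ell_n$ in the condition for [13].

For linear $M$ and $D_n=0$, the error $x_n-\theta$ is eventually the image of a martingale under a predictable matrix. When $d=1$, this reduces [13], after a truncation, to Stout's law of the iterated logarithm (ref. 14), and we obtain the lower bound in this way for all $d$. The difficulty is the upper bound for $d>1$. The bounds for self-normalized vector martingales in refs. 15–17 involve the logarithm of a determinant or of a condition number. Here that term has order $\log n$ even when $G_nH$ is a fixed diagonal matrix with distinct entries exceeding $1/2$.

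The proof of Theorem 2 rests on two lemmas. The first is deterministic. It shows that a slight change in $Q_n$ turns [6] into a strict inequality, whatever the gains may be.

**LEMMA 1.** *Let $a=1+4\|\Sigma^{-1/2}H\|^2$ and $0<\delta\le1$. Put*

$$R_n=Q_n+\delta(aQ_n-I/n),\qquad c=\frac{\delta}{8(1+a)},\qquad\alpha_n=\frac c{nq_n}.$$

*Then for all $n\ge1$ and all vectors $x,f$,*

$$I/(an)\le Q_n\le R_n\le(1+a\delta)Q_n,\tag*{[14]}$$

$$A_nR_nA_n^T+n^{-2}G_n\Sigma G_n^T+\delta I/(8n^2)\le(1-\alpha_n)R_{n+1},\tag*{[15]}$$

$$|A_nx+f/n|^2_{R_{n+1}}\le(1-\alpha_n)\big(|x|_{R_n}^2+8|f|^2/\delta\big).\tag*{[16]}$$

*Proof:* We have $4HH^T\le(a-1)\Sigma$ and $2|u|\,|H^TG_n^Tu|\le|u|^2/4+4|H^TG_n^Tu|^2$ for every vector $u$. Hence

$$A_nA_n^T\ge\Big(1-\frac1{4n}\Big)I-\frac{a-1}nG_n\Sigma G_n^T.$$

The matrices $S_n=aQ_n-I/n$ therefore satisfy

$$S_{n+1}-A_nS_nA_n^T=\frac a{n^2}G_n\Sigma G_n^T+\frac{A_nA_n^T}n-\frac I{n+1}\ge\Big(\frac1{n(n+1)}-\frac1{4n^2}\Big)I\ge\frac I{4n^2}.$$

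Since $S_1\ge0$, every $S_n\ge0$, which gives [14]. Adding $\delta$ times the last inequality to [6] yields

$$R_{n+1}\ge A_nR_nA_n^T+n^{-2}G_n\Sigma G_n^T+\delta I/(4n^2).$$

By [7] and [14], $\alpha_nR_{n+1}\le\delta I/(8n^2)$, and [15] follows. Finally, [15] and the Schwarz inequality give

$$\{u^T(A_nx+f/n)\}^2\le(1-\alpha_n)\,(u^TR_{n+1}u)\big(|x|_{R_n}^2+8|f|^2/\delta\big).$$

Taking $u=R_{n+1}^{-1}(A_nx+f/n)$ proves [16]. ∎

**LEMMA 2.** *Suppose that the $G_n$ are predictable and $\|G_n\|\le K$ for a constant $K>0$. Define*

$$z_1=0,\qquad z_{n+1}=A_nz_n-(G_n+D_n)\epsilon_n/n.\tag*{[17]}$$

*Then, with $z_n$ in place of $x_n-\theta$, [12] holds a.s. on $\{\sum\|D_n\|^2<\infty\}$, and [13] holds a.s. on $\{\sum\|D_n\|^2<\infty,\ q_n=o(\ell_n)\}$.*

*Proof:* We begin with the Hartman–Wintner truncation, in the form used in ref. 18. Since $\sum_{n\le N}(n\ell_n)^{-1/2}=O((N/\ell_N)^{1/2})$ and $E|\epsilon|^2<\infty$, the series

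$$\sum(n\ell_n)^{-1/2}E\big\{|\epsilon|\,1[|\epsilon|>\gamma(n/\ell_n)^{1/2}]\big\}$$

converges for every $\gamma>0$. We can thus choose constants $\gamma_n\to0$ so slowly that it converges with $\gamma_n$ in place of $\gamma$, and that $\gamma_n(n/\ell_n)^{1/2}\to\infty$. Let $\xi_n$ be $\epsilon_n1[|\epsilon_n|\le\gamma_n(n/\ell_n)^{1/2}]$ minus its mean. Then

$$|\xi_n|\le2\gamma_n(n/\ell_n)^{1/2},\qquad\Sigma\ge\operatorname{Cov}\xi_n\to\Sigma,\qquad\sum\frac{|\epsilon_n-\xi_n|}{(n\ell_n)^{1/2}}<\infty\ \text{ a.s.}\tag*{[18]}$$

Define $w_1=0$ and $w_{n+1}=A_nw_n-G_n\xi_n/n$. We claim that

$$|z_n-w_n|_{Q_n}^2=o(\ell_n+q_n)\quad\text{a.s. on }\Big\{\sum\|D_n\|^2<\infty\Big\}.\tag*{[19]}$$

Use Lemma 1 with $\delta=1$. By [14], [16] with $f=0$, and the monotonicity of $q_n$,

$$|z_{n+1}-w_{n+1}|_{R_{n+1}}\le\sqrt{2a}\sum_{i=1}^n\Big(\frac{i+1}{n+1}\Big)^{c/(2q_n)}\frac{K|\epsilon_i-\xi_i|+\|D_i\|\,|\epsilon_i|}{\sqrt i}.$$

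The terms containing $\epsilon_i-\xi_i$ contribute $o(\ell_n^{1/2})$, by [18] and Kronecker's lemma. By the strong law, the sums of $|\epsilon_i|^2/i$ over the blocks $n2^{-r-1}<i\le n2^{-r}$ are a.s. bounded uniformly in $n$ and $r\ge0$. Therefore

$$\sum_{i=1}^n\Big(\frac{i+1}{n+1}\Big)^{c/q_n}\frac{|\epsilon_i|^2}i=O\Big(\sum_{r\ge0}2^{-rc/q_n}\Big)=O(q_n).$$

By the Schwarz inequality, the terms containing $D_i$ with $i\ge N$ contribute at most $(\sum_{i\ge N}\|D_i\|^2)^{1/2}\,O(q_n^{1/2})$, uniformly in $N$. For fixed $N$, those with $i<N$ contribute a bounded amount. This proves [19], so it suffices to establish [12] and [13] for $w_n$.

For the upper bound we follow a quadratic form through the recursion, as Lai and Wei do for least squares (ref. 15). We then exponentiate it to obtain an almost supermartingale in the sense of ref. 19.

Use Lemma 1 with $0<\delta\le1/2$. Fix a large nonrandom $N$, and let $\bar w_n$, $n\ge N$, obey the recursion for $w_n$ with $\bar w_N=0$. The quantities

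$$U_n=|\bar w_n|_{R_n}^2,\quad h_n=R_{n+1}^{-1}A_n\bar w_n,\quad Y_n=h_n^TR_{n+1}h_n,\quad v_n=n^{-2}h_n^TG_n\Sigma G_n^Th_n,$$

as well as $q_n$ and $R_{n+1}$, are $\mathfrak F_{n-1}$-measurable. By [15], $v_n\le Y_n$ and

$$2Y_n=2h_n^TA_n\bar w_n\le U_n+h_n^TA_nR_nA_n^Th_n\le U_n+(1-\alpha_n)Y_n-v_n.$$

Thus $(1+\alpha_n/2)(Y_n+v_n)\le(1+\alpha_n)Y_n+v_n\le U_n$, and so

$$Y_n+v_n\le(1-\alpha_n/3)U_n.\tag*{[20]}$$

Put $\zeta_n=h_n^TG_n\xi_n/n$ and $\chi_n=|G_n\xi_n/n|_{R_{n+1}}^2$. By [14] and [18],

$$U_{n+1}=Y_n-2\zeta_n+\chi_n,\qquad\zeta_n^2\le Y_n\chi_n,\qquad\chi_n\le8aK^2\gamma_n^2/\ell_n.\tag*{[21]}$$

Given $\mathfrak F_{n-1}$, the variable $\zeta_n$ has mean $0$ and variance at most $v_n$, and $\chi_n$ has mean at most $C_0/n$, where $C_0=2aK^2\operatorname{tr}\Sigma$.

Let $C_1=6C_0/(c\delta)$ and $L_n=\ell_n+C_1q_n$, and define

$$\mu_n=\frac{(1-\delta)\ell_n}{L_n},\qquad W_n=\frac{(1-\delta)U_n}{2L_n}-1-2\delta,\qquad J_n=\min\{1,e^{\ell_nW_n}\}.$$

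Both $\ell_n$ and $L_n$ are nondecreasing. Whatever the sign of $W_{n+1}$, we therefore have

$$J_{n+1}\le e^{\ell_nW_{n+1}}\le(\log n)^{-1-2\delta}e^{\mu_nU_{n+1}/2}.\tag*{[22]}$$

We shall show that if $N$ is large enough, then for $n\ge N$,

$$E(J_{n+1}\mid\mathfrak F_{n-1})\le J_n+\frac{4C_0}{n(\log n)^{1+\delta}}.\tag*{[23]}$$

This is trivial on $\{W_n\ge0\}$, where $J_n=1$. On $\{W_n<0\}$ we have $Y_n\le U_n\le8L_n$, so [21] gives $\mu_n|\zeta_n|\le8K\sqrt a\,\gamma_n$. For large $N$ it follows that $e^{\mu_n|\zeta_n|}\le(1-\delta)^{-1}\le2$ and $\chi_n\le1$. Using $e^t\le1+t+t^2e^{|t|}/2$ and $\mu_n\le1-\delta$, we get

$$e^{\mu_n(-\zeta_n+\chi_n/2)}\le e^{-\mu_n\zeta_n}(1+\mu_n\chi_n)\le1-\mu_n\zeta_n+\tfrac12\mu_n\zeta_n^2+2\mu_n\chi_n.$$

The conditional mean of the right side is at most $\exp\{\mu_n(v_n/2+2C_0/n)\}$. Hence, by [20]–[22],

$$E(J_{n+1}\mid\mathfrak F_{n-1})\le J_n\exp\{\mu_n(2C_0/n-\alpha_nU_n/6)\}\quad\text{on }\{W_n<0\}.$$

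If $U_n\ge12C_0q_n/c$, the exponential factor is at most $1$. Otherwise $U_n<2\delta L_n$, so $J_n\le(\log n)^{-1-\delta}$, while the factor is at most $1+4C_0/n$ for $n\ge 2C_0$. This proves [23].

By [23], $J_n+4C_0\sum_{i\ge n}i^{-1}(\log i)^{-1-\delta}$, $n\ge N$, is a nonnegative supermartingale. Its initial value is nonrandom and tends to $0$ as $N\to\infty$. By the maximal inequality, the probability that $W_n<0$ for all $n\ge N$ tends to $1$. For each $N$, $|w_n-\bar w_n|_{R_n}$ is nonincreasing in $n$ by [16], and $L_n\to\infty$. In view of [14], we conclude that

$$\limsup\frac{|w_n|_{Q_n}^2}{\ell_n+C_1q_n}\le\frac{2(1+a\delta)(1+2\delta)}{1-\delta}\quad\text{a.s.}\tag*{[24]}$$

As $\delta$ is arbitrarily small, this gives [12] and the upper half of [13].

For the lower half we use Stout's theorem (ref. 14), which reads as follows. Let $X_n$ be square-integrable martingale differences with $s_n^2=\sum_{i\le n}E(X_i^2\mid\mathfrak F_{i-1})\to\infty$ a.s. Suppose that $|X_n|$ has a predictable bound that is a.s. $o(s_n/(\log\log s_n^2)^{1/2})$. Then $\limsup\sum_{i\le n}X_i/(2s_n^2\log\log s_n^2)^{1/2}=1$ a.s.

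Take $N>2K\|H\|$, so that $\|A_n^{-1}\|\le1+2K\|H\|/n$ for $n\ge N$. Let $u_N$ be a fixed unit vector, and for $n\ge N$ put

$$u_{n+1}=(A_n^T)^{-1}u_n,\qquad V_n=u_n^TQ_nu_n,\qquad X_n=-u_{n+1}^TG_n\xi_n/n.$$

The $X_n$ are martingale differences, and

$$u_{n+1}^Tw_{n+1}=u_n^Tw_n+X_n,\qquad V_{n+1}=V_n+n^{-2}u_{n+1}^TG_n\Sigma G_n^Tu_{n+1}.$$

Also $u_n^TR_nu_n\le(1-\alpha_n)u_{n+1}^TR_{n+1}u_{n+1}$, by [15] with $\delta=1$. On the event $\mathcal E_N=\{q_n\le\ell_n\text{ for all }n\ge N\}$ it follows that

$$(1+a)^{-1}V_N\,(n/N)^{c/\ell_n}\le V_n\le\ell_n|u_n|^2/n.$$

Since $|u_n|$ grows at most polynomially, $V_n\to\infty$ and $\log\log V_n\sim\ell_n$ on $\mathcal E_N$. There, [18] gives $s_n^2\sim V_{n+1}$. Moreover, [14] and [18] give the predictable bound $X_n^2\le8aK^2\gamma_n^2V_{n+1}/\ell_n$.

Stout's conditions thus hold on $\mathcal E_N$. To make them hold everywhere, replace the $X_n$ by independent random signs (on an enlarged space) from the first $n\ge N$ with $q_n>\ell_n$ onward. This switch is predictable and changes nothing on $\mathcal E_N$. Since $|w_n|_{Q_n}^2\ge(u_n^Tw_n)^2/V_n$, we obtain $\limsup|w_n|_{Q_n}^2/(2\ell_n)\ge1$ a.s. on $\mathcal E_N$. The events $\mathcal E_N$ cover $\{q_n=o(\ell_n)\}$, so the lemma is proved. ∎

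*Proof of Theorem 2:* We may take $\theta=0$ and work on $\Omega_1\cap\{\sup\|G_n\|\le K,\ q_n\rho_n\to0\}$. Apply Lemma 2 to the gains $G_n1[\|G_n\|\le K]$, which agree with $G_n$ on this event. The difference $e_n=x_n-z_n$ satisfies

$$e_{n+1}=A_ne_n+f_n/n,\qquad f_n=-G_n\{M(x_n)-Hx_n\}-D_nM(x_n).\tag*{[25]}$$

Since $M(x_n)\to0$, we have $|f_n|^2\le2K^2\rho_n^2|x_n|^2+\|D_n\|^2$ for large $n$. Use Lemma 1 with $\delta=1$, and put $\Delta_n=|e_n|_{R_n}^2$. By [14], Lemma 2, and $q_n\rho_n\to0$,

$$\rho_n^2|x_n|^2\le(1+a)\rho_n^2q_n|x_n|_{R_n}^2/n=o(\alpha_n)\,(\Delta_n+\ell_n+q_n).$$

Given $\nu>0$, it follows from [16] that for all $n$ from some random $N$ on,

$$\Delta_{n+1}\le(1-\alpha_n/2)\Delta_n+\nu\alpha_n(\ell_n+q_n)+8\|D_n\|^2.$$

By induction, $\Delta_n\le\Delta_N+2\nu(\ell_n+q_n)+8\sum_{i<n}\|D_i\|^2$ for $n\ge N$. Hence $|x_n-z_n|_{Q_n}^2=o(\ell_n+q_n)$. Both assertions now follow from Lemma 2, the second on letting $K$ run through the integers. ∎

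If $H$ is invertible, the Newton gain $G_n=H^{-1}$ gives $|x|_{Q_{n+1}}^2=n|Hx|_\Sigma^2$. No scheme covered by [13] has a smaller iterated-logarithm constant in this norm, even if its gains are chosen with knowledge of $\theta$.

**COROLLARY 1.** *Almost surely on $\Omega_1\cap\{q_n=o(\ell_n),\ q_n\rho_n\to0\}$,*

$$\limsup\,(n/2\ell_n)^{1/2}\,|H(x_n-\theta)|_\Sigma\ge1.$$

*Proof:* Write $x=A_nx+G_nHx/n$. The argument for [16], with [6] in place of [15], gives $|x|_{Q_{n+1}}^2\le|x|_{Q_n}^2+|Hx|_\Sigma^2$. Thus $|x|_{Q_n}^2\le|x|^2+n|Hx|_\Sigma^2$ for all $x$, and [13] applies. ∎

We next show that the dependence on $q_n$ in Theorem 2 is sharp. That feedback can inflate a self-normalized vector is known from regression examples (refs. 15, 16). In the example below, the gain converts the fluctuations of one coordinate into a drift of the other, which $Q_n$ does not register.

**THEOREM 3.** *Let $d=2$, $M(x)=x$, $x_1=0$, and $D_n=0$, and let the coordinates of $\epsilon$ be independent fair signs. Let $t_n\uparrow\infty$ be constants with $t_n-t_{n-1}=o(1/n)$. There are predictable gains, with $G_n$ and $G_n^{-1}$ bounded, such that $x_n\to0$ a.s., $q_n\sim t_n$, and*

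$$\limsup\,|x_n|_{Q_n}^2/q_n\ge8/\pi\quad\text{a.s.}$$

*If $t_n=\tau\ell_n$ for any $\tau>0$, the last property can be replaced by*

$$\limsup\,|x_n|_{Q_n}^2/(2\ell_n)>1\quad\text{a.s.}$$

*Proof:* Denote the two coordinates by primes and double primes. Fix $0<s\le1/2$ and put

$$\kappa_n=\max\Big\{2,\frac{4t_n}{1+4s^2}\Big\},\qquad g_n=\frac12+\frac1{2\kappa_n},\qquad G_n=\begin{pmatrix}g_n&\eta_n\\0&1\end{pmatrix}.$$

Here $\eta_1=0$, and for $n\ge2$, $\eta_n=-s$ if $x_n''\ge0$ and $\eta_n=s$ otherwise. With $T_n=\sum_{i\le n}\epsilon_i''$, we have $x_{n+1}''=-T_n/n$ and

$$x_{n+1}'=(1-g_n/n)x_n'+(s|x_n''|-g_n\epsilon_n'-\eta_n\epsilon_n'')/n.$$

By induction, $Q_n$ is diagonal, and its second entry is $Q_n''=1/(n-1)$ for $n\ge2$. Indeed, the off-diagonal entry of $Q_{n+1}$ is $-(\eta_n/n)(1-1/n)Q_n''+\eta_n/n^2=0$. The first entry obeys the nonrandom recursion

$$Q_{n+1}'=(1-g_n/n)^2Q_n'+\{g_n^2+\eta_n^2(1+Q_n'')\}/n^2.$$

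Let $\phi_n=\prod_{j\le n}(1-g_j/j)$ and $\Lambda_n=\sum_{j\le n}1/(2j\kappa_j)$. Then $\sqrt n\,\phi_ne^{\Lambda_n}$ has a positive finite limit, so the weights $\psi_{in}=(n/i)^{1/2}\phi_n/\phi_i$, $i\le n$, are bounded. The increments of $\kappa_ne^{r\Lambda_n}$ are asymptotic to $re^{r\Lambda_n}/(2n)$. By the Stolz–Cesàro theorem, for any sequence $c_i\to c_\infty>0$,

$$\sum_{i\le n}\psi_{in}^r\,c_i/i\sim2c_\infty\kappa_n/r,\qquad r=1,2.\tag*{[26]}$$

In particular, $nQ_n'\sim(\frac14+s^2)\kappa_n\sim t_n$, and so $q_n\sim t_n=o(\log n)$. Since $x_n=z_n$ here, Lemma 2 gives $|x_n|^2=O(q_n(\ell_n+q_n)/n)\to0$ a.s.

Now write $\sqrt n\,x_{n+1}'=X_n+Y_n+Z_n$, where

$$X_n=-\sum_{i\le n}\frac{\psi_{in}g_i\epsilon_i'}{\sqrt i},\qquad Y_n=s\sum_{i\le n}\frac{\psi_{in}|x_i''|}{\sqrt i},\qquad Z_n=-\sum_{i\le n}\frac{\psi_{in}\eta_i\epsilon_i''}{\sqrt i}.$$

By [26], $EX_n^2\sim\kappa_n/4$, $EZ_n^2=O(\kappa_n)$, and $EY_n\sim2s(2/\pi)^{1/2}\kappa_n$. For $i\le j$,

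$$|\operatorname{Cov}(|T_i|,|T_j|)|=|\operatorname{Cov}(|T_i|,\,|T_j|-|T_j-T_i|)|\le ET_i^2=i.$$

It follows that $\operatorname{Var}Y_n=O\big(\sum_{j\le n}j^{-1}\psi_{jn}\sum_{i\le j}(ij)^{-1/2}\big)=O(\kappa_n)$. Thus, in probability,

$$X_n/\kappa_n\to0,\qquad(Y_n+Z_n)/\kappa_n\to2s(2/\pi)^{1/2}.\tag*{[27]}$$

Since $|x_n|_{Q_n}^2\ge(x_n')^2/Q_n'$, taking $s=1/2$ and passing to an a.s. convergent subsequence proves the first assertion.

Now let $t_n=\tau\ell_n$. The variables $X_n/(\sqrt n\,\phi_n)$ are the partial sums of an independent sequence, with variances $B_n$ of exact order $\kappa_ne^{2\Lambda_n}$. Because $(\log n)/\kappa_n\le2\Lambda_n\le1+\log n$, we have $\log\log B_n\sim\ell_n$. The $n$th summand is $O((B_n/n)^{1/2})$. Stout's theorem therefore gives $\limsup X_n/(\kappa_n\ell_n/2)^{1/2}=1$ a.s.

Condition on the sequence $(\epsilon_i')$, and choose a subsequence along which this upper limit is attained. Since $Y_n+Z_n$ depends only on $(\epsilon_i'')$, the second limit in [27] holds a.s. along a further subsequence. Hence

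$$\limsup\frac{|x_n|_{Q_n}}{(2\ell_n)^{1/2}}\ge\frac1{(1+4s^2)^{1/2}}+\frac{8s(\tau/\pi)^{1/2}}{1+4s^2}\quad\text{a.s.}$$

The right side exceeds $1$ for small $s>0$. ∎

We turn to strings of gains. For positive definite $P$, $p>1/2$, and $K>0$, let $\mathcal K(P,p,K)$ be the set of matrices $G$ with $\|G\|\le K$ and

$$GHP+PH^TG^T\ge2pP,\qquad GHP+PH^TG^T\ge P+G\Sigma G^T.\tag*{[28]}$$

**THEOREM 4.** *Assume [1]–[3]. Almost every point of $\Omega_1$ has the following property. For every class $\mathcal K=\mathcal K(P,p,K)$, every $\delta>0$, and every $k>2p/(2p-1)$, there is an $m_0$ such that for $m\ge m_0$ and $n\ge m^k$,*

$$G_j+D_j\in\mathcal K\text{ for all }m\le j<n\ \Rightarrow\ |x_n-\theta|_P\le(1+\delta)(2\ell_n/n)^{1/2}.\tag*{[29]}$$

The following comparison links [28] to the norming $Q_n$.

**LEMMA 3.** *If $G_n\in\mathcal K(P,p,K)$ for all large $n$, then $Q_n\le(1+o(1))P/n$.*

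*Proof:* By [28], uniformly for $G_n$ in the class,

$$A_nPA_n^T\le\Big(1-\frac{2p}n+O(n^{-2})\Big)P,\qquad\frac{A_nPA_n^T}n+\frac{G_n\Sigma G_n^T}{n^2}\le\Big(\frac1{n+1}+O(n^{-3})\Big)P.\tag*{[30]}$$

Let $\tau_n$ be the least nonnegative number with $Q_n\le(n^{-1}+\tau_n)P$. Then $\tau_{n+1}\le(1-2p/n+O(n^{-2}))\tau_n+O(n^{-3})$. Hence $\tau_n=O(n^{-r})$ for every $r<\min(2p,2)$, and so $\tau_n=o(1/n)$. ∎

*Proof of Theorem 4:* If $P$ is replaced by $(1+\delta)P$ and $p$ is slightly decreased, both inequalities in [28] become strict, uniformly on $\mathcal K$. A neighborhood of $\mathcal K$ thus lies in a class with rational parameters arbitrarily close to $P,p,K$. Since $D_j\to0$, it suffices to treat one fixed nonempty class, with the premise of [29] changed to $G_j\in\mathcal K$.

Take $\theta=0$. Let $\tilde G_j=G_j$ if $G_j\in\mathcal K$, and let $\tilde G_j$ be a fixed element of $\mathcal K$ otherwise. These gains are predictable. By Lemmas 2 and 3, the corresponding process [17] satisfies

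$$\limsup\,(j/2\ell_j)^{1/2}|\tilde z_j|_P\le1\quad\text{a.s. on }\Omega_1.\tag*{[31]}$$

Whenever $G_j\in\mathcal K$, the difference $e_j=x_j-\tilde z_j$ obeys [25]. On $\Omega_1$ we have $f_j=o(|x_j|)$. Choose $p'\in(1/2,p)$ with $2p'/(2p'-1)\le k$, and let $\nu>0$. By [30] and [31], for all large $j$ with $G_j\in\mathcal K$,

$$|e_{j+1}|_P\le(1-p'/j)|e_j|_P+\nu\,\ell_j^{1/2}j^{-3/2}.$$

Iterating along a string that starts at a large $m$ gives

$$|e_n|_P\le(m/n)^{p'}|e_m|_P+\nu\,\ell_n^{1/2}\sum_{j=m}^{n-1}\Big(\frac{j+1}n\Big)^{p'}j^{-3/2}.$$

The last sum is at most $Cn^{-1/2}$, where $C$ depends only on $p'$. For $n\ge m^k$ we have $(m/n)^{p'}\le n^{-1/2}$. Since $e_m\to0$ and $\nu$ is arbitrary, [29] follows from [31]. ∎

*Proof of Theorem 1:* On $\Omega_1$ we have $\sum|D_j|/j<\infty$, so [9] remains true, with another $C$, when $1/b_j$ is replaced by $G_j$. Since $(1-t)^2\le e^{-2t+t^2}$,

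$$\prod_{j=i+1}^n(1-\beta G_j/j)^2=O\big((i/n)^{1+2\lambda}\big)\quad\text{uniformly in }1\le i\le n.$$

Solving [6] gives $Q_n=O(1/n)$, and [10] follows from [13].

For (ii), apply Theorem 4 with $p=\beta/B$, $K=1/B'$, and $P=\max_{b\in\{B',B\}}\sigma^2/\{b(2\beta-b)\}$. For $G=1/b$, the inequalities [28] read $b\le B$ and $Pb(2\beta-b)\ge\sigma^2$. By concavity they hold throughout $[B',B]$. ∎

To see that the exponent in Theorem 1(ii) cannot be lowered, let $p=\beta/B$ and $1<k<2p/(2p-1)$. Choose $B^*$ so large that

$$r=2p-k(2p-1)-3\beta/B^*>0.$$

Take $M(x)=\beta x$, with $x_1$ and the errors independent and standard normal. Let $b_j=B$ on the strings $m_i\le j<n_i=\lceil m_i^k\rceil$, and $b_j=B^*$ elsewhere. Then $x_n\to0$ a.s. by theorem 1 of ref. 1, and $x_n$ is normal with mean $0$ and variance $Q_n$.

Since $Q_{j+1}\ge(1-\beta/(jb_j))^2Q_j$, we can make the $m_i$ increase so fast that $Q_{m_i}\ge m_i^{-3\beta/B^*}$. The same inequality then shows that $n_iQ_{n_i}$ is at least a positive constant times $m_i^r$. Thus $(n_i/\ell_{n_i})^{1/2}|x_{n_i}|\to\infty$ in probability. With probability 1, the bound [11] therefore fails on infinitely many of these strings, however large its constant is made.

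Our last result concerns preconditioned gradient schemes, for which $H$ is a Hessian.

**COROLLARY 2.** *Let $H$ be symmetric and positive definite, let the $G_n$ be symmetric, and let $p>1/2$. Almost surely on $\Omega_1\cap\{G_n\ge pH^{-1}\text{ for all large }n\}$, the law [13] holds and $x_n-\theta=O((\ell_n/n)^{1/2})$.*

*Proof:* For $P=tH^{-1}$, the left sides in [28] equal $2tG$. If $t$ is large enough, both inequalities hold for $G=G_n$ and all large $n$. By Lemma 3, $q_n$ is bounded, and Theorem 2 applies. ∎

The preconditioners in Corollary 2 may change abruptly at every step. As in the other theorems, the conclusion is local: convergence of $x_n$ to $\theta$ must be secured separately by global conditions on $M$, such as those of ref. 1.

1. Lai, T. L. & Robbins, H. (1979) *Proc. Natl. Acad. Sci. USA* **76**, 3065–3067.
2. Lai, T. L. & Robbins, H. (1979) *Ann. Stat.* **7**, 1196–1221.
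3. Gaposhkin, V. F. & Krasulina, T. P. (1975) *Theory Probab. Appl.* **19**, 844–850.
4. Pelletier, M. (1998) *Stochastic Process. Appl.* **78**, 217–244.
5. Koval, V. & Schwabe, R. (2003) *Stochastic Process. Appl.* **105**, 299–313.
6. Mokkadem, A. & Pelletier, M. (2005) *Stoch. Anal. Appl.* **23**, 181–203.
7. Lai, T. L. & Robbins, H. (1981) *Z. Wahrsch. Verw. Gebiete* **56**, 329–360.
8. Wei, C. Z. (1987) *Ann. Stat.* **15**, 1115–1130.
9. Leluc, R. & Portier, F. (2020) arXiv:2006.02745.
10. Boyer, C. & Godichon-Baggioni, A. (2020) arXiv:2011.09706.
11. An, S. & Huo, X. (2026) arXiv:2604.23498.
12. Pham, T., Rinaldo, A. & Sarkar, P. (2025) arXiv:2511.18273.
13. Bonnerjee, S. & Ramdas, A. (2026) arXiv:2610.23570.
14. Stout, W. F. (1970) *Z. Wahrsch. Verw. Gebiete* **15**, 279–290.
15. Lai, T. L. & Wei, C. Z. (1982) *Ann. Stat.* **10**, 154–166.
16. Whitehouse, J., Wu, Z. S. & Ramdas, A. (2023) arXiv:2310.09100.
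17. Janz, D. (2026) arXiv:2608.15874.
18. de Acosta, A. (1983) *Ann. Probab.* **11**, 270–276.
19. Robbins, H. & Siegmund, D. (1971) in *Optimizing Methods in Statistics*, ed. Rustagi, J. S. (Academic, New York), pp. 233–257.
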